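\documentclass[preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\ep}{\epsilon}
\newcommand{\avg}[1]{\big\langle\!\big\langle #1\big\rangle\!\big\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rot}{rot}

\begin{document}

\begin{frontmatter}
\title{Global null controllability of a class of shear-thickening fluids\\ by finitely many actuators, at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider incompressible fluids with viscosity $\nu_0+\nu_1|\nabla y|^r$, where $\nu_0,\nu_1>0$, in a smooth bounded domain with no-slip walls. We assume $0<r\le1$ in dimension two and $3/5\le r\le1$ in dimension three, so that the Smagorinsky model is included. In any nonempty open subset of the domain we construct smooth force profiles, whose number depends only on the dimension, such that every velocity field of finite energy can be driven exactly to rest, in any time $T>0$, by varying their amplitudes. The amplitudes are bounded by $C(1+T^{-K})$, independently of the initial velocity. Both properties fail for the linearized system: it is never null controllable by finitely many actuators, and its fast controls are exponentially large. The proof exploits the singularity of the constitutive law at zero shear, which a finite-dimensional family of potential flows can place at any point of the fluid.
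\end{abstract}

\begin{keyword}
Global null controllability, Smagorinsky model, finite-dimensional controls, cost of fast controls.
\MSC[2020] 35K59, 76A05, 76D55, 93B05, 93C20.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}

Let $\Omega\subset\R^N$, with $N\in\{2,3\}$, be a bounded connected open set of class $C^\infty$, with outward unit normal $\mathbf n$. Let $\omega\Subset\Omega$ be a nonempty open set and let $T>0$. We consider a fluid filling $\Omega$, with velocity $y$ and pressure $p$, on which we act through a force $v$ supported in $\omega$:
\begin{equation}\label{Model}
\begin{cases}
y_t+(y\cdot\nabla)y-\nabla\cdot\T(\D y)+\nabla p=v,&\text{in } (0,T)\times\Omega,\\
\nabla\cdot y=0,&\text{in } (0,T)\times\Omega,\\
y=0,&\text{on } (0,T)\times\partial\Omega,\\
y(0)=y_0,&\text{in }\Omega.
\end{cases}
\end{equation}
The viscous stress is
\begin{equation}\label{Law}
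\T(X):=\nu_0X+\nu_1S(X),\qquad S(X):=|X|^rX,\qquad \nu_0,\nu_1>0,
\end{equation}
where $|X|$ is the Euclidean norm of the matrix $X$. The symbol $\D y$ denotes either $\nabla y$ or the deformation tensor $Dy:=(\nabla y+\nabla y^\intercal)/2$; we treat the two choices together. Throughout the paper,
\begin{equation}\label{Range}
0<r\le1\ \text{ if }N=2,\qquad\qquad 3/5\le r\le1\ \text{ if }N=3.
\end{equation}

These shear-thickening fluids were introduced by Ladyzhenskaya \cite{Lady}. The case $r=1$ is the model of Smagorinsky \cite{Smag}, the basic model of large eddy simulation. We write $q:=r+2$, $q':=q/(q-1)$, and
$$
H:=\{y\in L^2(\Omega)^N:\nabla\cdot y=0,\ y\cdot\mathbf n|_{\partial\Omega}=0\},\qquad V:=H\cap H^1_0(\Omega)^N,\qquad V_q:=H\cap W^{1,q}_0(\Omega)^N.
$$
Since $q>(N+2)/2$, the following classical result applies; see \cite{Lady} and \cite[Chapitre 2, Section 5]{Lions}.

\begin{theorem}\label{WP}
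For $y_0\in H$ and $v\in L^2((0,T)\times\Omega)^N$, there is a unique $y\in C([0,T];H)\cap L^q(0,T;V_q)$, with $y_t\in L^{q'}(0,T;V_q')$ and $y(0)=y_0$, such that, for almost every $t$,
$$
\langle y_t,\phi\rangle+(\T(\D y),\D\phi)=(y\otimes y,\nabla\phi)+(v,\phi)\qquad(\phi\in V_q).
$$
\end{theorem}

Our starting point is the work of Carvalho, L\'imaco, Menezes and Thamsten \cite{CLMT}. For $r\in\{1,2\}\cup[3,\infty)$, they obtain the null controllability of \eqref{Model} from data which are small in $H^5$ and satisfy compatibility conditions, with controls ranging over $L^2((0,T)\times\omega)^N$. They raise the questions of other exponents, of data in $H$, and of global null controllability. Viscosities depending on a spatial integral of the gradient are treated in \cite{FLM,GT,BL}, and scalar equations with gradient-dependent diffusion in \cite{CL,FLTM}. These works deduce controllability from that of a linear system.

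For the Navier--Stokes equations ($\nu_1=0$), small-time global controllability was proved in \cite{CMS} under Navier boundary conditions, and recently in \cite{HLZ,LLWZ} under the no-slip condition; see also \cite{HLZZ}. In the last three works one component of the force suffices, but this component is an arbitrary function of $(t,x)$. A physical device, on the other hand, has finitely many actuators of fixed shape. With such controls, the method of Agrachev and Sarychev \cite{AS,Shi} gives approximate controllability, and Buffe, Duca and Parada \cite{BDP} have obtained it on the torus with localized profiles. We are interested in the corresponding exact property.

\begin{definition}
Let $\psi_1,\dots,\psi_m\in C_c^\infty(\omega)^N$. System \eqref{Model} is globally null controllable at time $T$ by the actuators $\psi_1,\dots,\psi_m$ if, for each $y_0\in H$, there are $v_1,\dots,v_m\in C([0,T])$ such that the solution associated with
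\begin{equation}\label{Lumped}
v(t,x)=\sum_{j=1}^mv_j(t)\psi_j(x)
\end{equation}
satisfies $y(T)=0$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{Main}
There exist an integer $m$, depending only on $N$, and $\psi_1,\dots,\psi_m\in C_c^\infty(\omega)^N$, depending only on $\Omega$ and $\omega$, with the following property. If $\nu_0,\nu_1>0$ and \eqref{Range} holds, then \eqref{Model} is globally null controllable by these actuators at every time $T>0$. Moreover, the controls can be chosen so that
\begin{equation}\label{Cost}
\max_{1\le j\le m}\ \max_{[0,T]}|v_j|\le C\left(1+T^{-K}\right),
\end{equation}
where $C$ and $K$ are independent of $T$ and $y_0$.
\end{theorem}

Neither the form \eqref{Lumped} nor the bound \eqref{Cost} can be obtained by linearizing at rest. This is the content of the next statement, whose analogues for the heat equation are well known \cite{AI,Miller}.

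\begin{proposition}\label{Stokes}
Consider the Stokes system obtained by linearizing \eqref{Model} at $y=0$.
\begin{itemize}
\item[(a)] For any $T>0$, any $m$ and any $\psi_1,\dots,\psi_m\in L^2(\Omega)^N$, some Stokes eigenfunction cannot be driven to zero at time $T$ by a control \eqref{Lumped} with $v_j\in L^2(0,T)$.
\item[(b)] There are $y_0\in H$ and $c>0$ such that, for small $T$, every $v\in L^2((0,T)\times\omega)^N$ driving $y_0$ to zero at time $T$ has norm at least $e^{c/T}$.
\end{itemize}
\end{proposition}

Let $G$ be the span of the actuators, with a fixed Euclidean norm $|\cdot|$. Theorem \ref{Main} results from the two theorems below, in which \eqref{Law} and \eqref{Range} are assumed.

\begin{theorem}\label{Local}
There are $\delta_0,\sigma,C_0>0$ such that, if $y_0\in H$ and $\|y_0\|_H\le\delta\le\delta_0$, then some continuous $G$-valued control with $|v|\le\delta^{1/4}$ drives $y_0$ to zero at time $C_0\delta^\sigma$. This control vanishes at the initial and final times.
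\end{theorem}

\begin{theorem}\label{Shake}
There is $K>0$ such that, for every small $\delta>0$, we can find $v\in C([0,2\delta];G)$, vanishing at both endpoints and satisfying $|v|\le\delta^{-K}$, for which
$$
\|y(2\delta)\|_H\le\delta\quad\text{for all }y_0\in H.
$$
\end{theorem}

\begin{remark}
The control of Theorem \ref{Shake} does not depend on the initial state. The actuators come from a genericity argument and are not explicit. We do not try to optimize $m$ or $K$, and our values are large.
\end{remark}

Let us describe the method. Through the pressure, a rapidly oscillating force with profile $g$ creates in the whole domain a flow $W_g$, which is potential outside the support of $g$. This effect is also used in \cite{HLZ,LLWZ}, together with the convective term. We use the viscous term instead. For fixed $x$, the map $g\mapsto S(\D W_g(x))$ is singular along the subspace $\{g:\D W_g(x)=0\}$. We construct a finite-dimensional space of profiles in which this subspace determines $x$. A Fourier analysis \emph{in the variable $g$} then shows that a superposition of the stresses $S(\D W_g)$ can be concentrated in a ball of radius $\rho$, anywhere in $\Omega$, at a cost polynomial in $1/\rho$. The same superposition removes the contribution of the boundary layers, which is much larger than the effect we are after. The idea is akin to the approximation of functions by ridge functions with a non-polynomial profile \cite{Barron,LLPS}.

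This allows us to act on all Stokes modes below a level $\Lambda$ at a cost polynomial in $\Lambda$. Theorem \ref{Local} follows by alternating control and dissipation, as in Lebeau and Robbiano \cite{LR}. Nonlinear terms are used to recover directions missed by the linearization in \cite{CC,BM}, and iterated oscillatory corrections appear in \cite{LLWZ,HLZZ}.

For Theorem \ref{Shake}, we shake the fluid so strongly that its viscosity becomes large and it forgets its initial state. A symmetry in time ensures that almost nothing is left when the shaking stops. This is an instance of Coron's return method \cite{Coron}. Passing through states of large diffusivity is the idea of \cite{CDDM} for the one-dimensional porous medium equation.

Regarding notation, $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and the norm of $L^2(\Omega)$, and $\|\cdot\|_s$ is the norm of $L^s(\Omega)$. We set $(a\otimes b)_{ij}=a_ib_j$, $(\nabla y)_{ij}=\partial_jy_i$ and $(\nabla\cdot\Psi)_i=\sum_j\partial_j\Psi_{ij}$. Thus $\nabla\cdot\Psi$ is solenoidal when $\Psi$ is antisymmetric. The space of real symmetric trace-free matrices is $\Sy$, and $P$ is the orthogonal projection onto $H$. We fix $d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\dist(\cdot,\partial\Omega)$ near $\partial\Omega$. The positive constants $c$ and $C$ may vary, but they never depend on $T$, on $y_0$, or on the small and large parameters in use.

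The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec2} deals with the linearized system. We prove Proposition \ref{Stokes}, construct the actuators, and describe the response to an oscillating pulse.
\item Section \ref{sec3} contains the proof of Theorem \ref{Local}.
\item Section \ref{sec4} contains the proofs of Theorems \ref{Shake} and \ref{Main}.
\item Section \ref{sec5} discusses the hypotheses and some open questions.
\end{itemize}

\section{Study of the linearized problem}\label{sec2}

\subsection{Some known facts}

Let $A$ be the operator in $H$ associated with the form $\nu_0(\D y,\D\phi)$ on $V$. Then $A=-\nu P\Delta$, with $\nu=\nu_0$ or $\nu=\nu_0/2$ according to the choice of $\D$, and the linearized system is $y_t+Ay=Pv$. Let $(e_k)$ be an orthonormal basis of eigenfunctions. The eigenvalues satisfy $ck^{2/N}\le\lambda_k\le Ck^{2/N}$, see \cite{Met}. We denote by $H_\Lambda$ the span of the $e_k$ with $\lambda_k\le\Lambda$, and by $P_\Lambda$ the orthogonal projection onto it. By Stokes regularity and the embedding $H^4\subset C^2$, for large $\Lambda$,
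\begin{equation}\label{Spec}
n_\Lambda:=\dim H_\Lambda+1\le\Lambda^2,\qquad \|\phi\|_{C^2(\overline\Omega)}\le C\Lambda^2\|\phi\|\quad(\phi\in H_\Lambda).
\end{equation}
We use Korn's inequality in $W^{1,s}_0$, $1<s<\infty$, without further mention. We also need the elementary inequalities
\begin{gather}
(S(X+E)-S(X)):E\ge c\left(|X|^r+|E|^r\right)|E|^2,\label{Mono}\\
|S(X+E)-S(X)-S'(X)E|\le C|E|^{1+r},\qquad |S'(X)|\le C|X|^r.\label{Taylor}
\end{gather}
The second line holds because $S'$ is homogeneous of degree $r\le1$ and smooth away from zero, hence globally H\"older continuous of exponent $r$.

\subsection{Proof of Proposition \ref{Stokes}}

(a) Suppose that each $e_i$ is driven to zero by some $v^i\in L^2(0,T)^m$. The functions $f_i(\lambda):=\int_0^Te^{-\lambda(T-t)}v^i(t)\,dt$ are entire and bounded on $\{\operatorname{Re}\lambda\ge0\}$. With $b_k:=((\psi_j,e_k))_{j\le m}$, we have
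$$
b_k\cdot f_i(\lambda_k)=-e^{-\lambda_kT}\delta_{ik}.
$$
In particular, all multiplicities are at most $m$. Let $n\ge1$ be the maximum over $\lambda$ of the rank of the family $(f_i(\lambda))_{i\ge1}$. Choose an $n\times n$ minor $\mathfrak m\not\equiv0$, built from columns $f_{i_1},\dots,f_{i_n}$. If $k\notin\{i_1,\dots,i_n\}$, the identity above shows that $f_k(\lambda_k)$ is not in the span of the $f_{i_j}(\lambda_k)$. Since $n$ is maximal, $\mathfrak m(\lambda_k)=0$. The Blaschke condition gives $\sum1/\lambda_k<\infty$, which contradicts $\lambda_k\le Ck^{2/N}$.

(b) Take an antisymmetric $\Psi_0\in C_c^\infty(\Omega\setminus\overline\omega)^{N\times N}$ with $y_0:=\nabla\cdot\Psi_0\ne0$, and $\chi\in C_c^\infty(\Omega\setminus\overline\omega)$ equal to one near its support. Using the heat semigroup of $\R^N$, set $\phi(t):=\nabla\cdot(\chi e^{\nu t\Delta}\Psi_0)$. This field vanishes in $\omega$, and $\|\phi_t+A\phi\|\le Ce^{-2c/t}$ by the Gaussian bounds. If $y(T)=0$, testing with $\phi(T-t)$ yields $(y_0,\phi(T))\le Ce^{-2c/T}(1+\|v\|_{L^2})$. The left-hand side tends to $\|y_0\|^2$ as $T\to0$. \qed

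\subsection{Construction of the actuators}

For $g\in C_c^\infty(\omega)^N$, we write
$$
W_g:=Pg=g+\nabla\theta_g,\qquad -\Delta\theta_g=\nabla\cdot g\ \text{ in }\Omega,\qquad \partial_{\mathbf n}\theta_g=0\ \text{ on }\partial\Omega.
$$
Our aim is to find a finite-dimensional family of such flows that separates points, with polynomial bounds up to the wall.

\begin{proposition}\label{Act}
There are $\rho_0>0$ and a Euclidean space $F\subset C_c^\infty(\omega)^N$, whose dimension is bounded in terms of $N$, with the following property. To each $x_0\in\Omega$ there corresponds a subspace $F_{x_0}\subset F$, chosen among three fixed ones, such that:
\begin{itemize}
\item[(a)] $\nabla W_g(x)\in\Sy$ whenever $g\in F_{x_0}$ and $|x-x_0|<\rho_0$;
\item[(b)] for $x\in\overline\Omega\setminus\{x_0\}$ and $\xi\in\Sy$, there is $g\in F_{x_0}$ with
$$
\nabla W_g(x_0)=\xi,\qquad W_g(x)=0,\qquad\nabla W_g(x)=0,\qquad |g|\le Cd(x_0)^{-5}|x-x_0|^{-23}|\xi|.
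$$
\end{itemize}
\end{proposition}

A \emph{potential} near $z\in\overline\Omega$ is a smooth harmonic function, considered modulo constants, whose normal derivative vanishes on $\partial\Omega$. If $z\in\Omega$, its \emph{jet} $J^k_z\theta$ is its Taylor polynomial of degree $k$ without the constant term; we regard it as an element of the space of harmonic polynomials. If $z\in\partial\Omega$, we write $\partial\Omega$ as a graph over its tangent plane at $z$, and $J_z^k\theta$ is the corresponding Taylor polynomial of $\theta|_{\partial\Omega}$, in $N-1$ variables.

At a boundary point, the lowest-order term in the Taylor expansion of a potential is a harmonic polynomial with zero normal derivative on the tangent plane. It is therefore even in the normal variable. Such a polynomial is determined by its restriction to the tangent plane, and this restriction is arbitrary. We deduce two facts:
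\begin{itemize}
\item[(J1)] if $J^k_z\theta=0$, then all derivatives of $\theta$ of orders $1,\dots,k$ vanish at $z$;
\item[(J2)] if $h$ is an even harmonic polynomial, homogeneous of degree $l\in\{1,\dots,k\}$, and $J^k_z\theta$ is its restriction to the tangent plane, then $\theta(x)=\theta(z)+h(x-z)+O(|x-z|^{l+1})$.
\end{itemize}

\begin{lemma}\label{Hermite}
Harmonic polynomials of degree at most $n(k+1)-1$ realize arbitrary jets of order $k$ at $n$ distinct points of $\R^N$. Even harmonic polynomials of degree at most $2n(k+1)-1$ do so at $n$ distinct points of a closed half-space.
\end{lemma}
\begin{proof}
Let $\ell_i$ be linear forms on the jets at the points $z_i$, whose sum vanishes on the polynomials in question. If $\zeta\in\mathbb C^N$ and $\zeta\cdot\zeta=0$, every polynomial in $\zeta\cdot x$ is harmonic. When the numbers $\zeta\cdot z_i$ are distinct, Hermite interpolation in one variable gives $\ell_i\big((\zeta\cdot(x-z_i))^l\big)=0$ for $1\le l\le k$. Such $\zeta$ are dense in the cone $\{\zeta\cdot\zeta=0\}$, and these powers span the harmonic jets. Hence $\ell_i=0$. For the second assertion, we prescribe symmetric data at the points and their mirror images, and take the even part of the interpolant.
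\end{proof}

The first half of the next proof is a Runge-type duality argument; compare with \cite[Lemma 2.2]{LLWZ}.

\begin{lemma}\label{Runge}
Let $\Oo\Subset\omega$ be an open ball. There is a space $F(\Oo)$ of smooth fields supported in $\overline\Oo$, whose dimension is bounded in terms of $N$, such that
\begin{equation}\label{Onto}
g\longmapsto\left(J^{23}_{z_1}\theta_g,\,J^{23}_{z_2}\theta_g\right)
\end{equation}
maps $F(\Oo)$ onto the space of pairs of jets, for all distinct $z_1,z_2\in\overline\Omega\setminus\overline\Oo$.
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the Fr\'echet space of smooth fields supported in $\overline\Oo$. We first fix $z_1,z_2$ and show that \eqref{Onto} is onto when defined on $\mathcal X$. Let $\ell$ be a linear form vanishing on its range. We extend $\ell$ to all smooth functions as a combination of derivatives of orders $1,\dots,23$ at the two points. For $f\in C^\infty(\overline\Omega)$, let $\theta^f$ solve $-\Delta\theta^f=f-|\Omega|^{-1}\int_\Omega f$ with $\partial_{\mathbf n}\theta^f=0$.

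By local elliptic regularity, there is $\varphi\in L^2_{\rm loc}(\overline\Omega\setminus\{z_1,z_2\})$ such that $\ell(\theta^f)=\int\varphi f$ whenever $f$ vanishes near $z_1$ and $z_2$. Taking for $f$ the Laplacian of a test function, we see that $\varphi$ is harmonic in $\Omega\setminus\{z_1,z_2\}$. Taking $f=\nabla\cdot g$, we see that it is constant in $\Oo$. Hence $\varphi$ equals a constant $\varphi_0$ everywhere. Since $|\ell(\theta^f)|\le C\|f\|_{C^{23}}$, the identity $\ell(\theta^f)=\varphi_0\int f$ extends to every $f$ whose derivatives of order at most $23$ vanish at $z_1$ and $z_2$.

Any pair of jets is attained by a smooth $\theta$ such that $\partial_{\mathbf n}\theta=0$ and $f=-\Delta\theta$ is of this kind. Indeed, at an interior point we cut off a harmonic polynomial. At a boundary point we choose a trace supported nearby and a zero normal derivative, and compute finitely many higher normal derivatives from $\Delta\theta=0$. For such $\theta$ we get $\ell(\theta)=-\varphi_0\int\Delta\theta=0$. Thus $\ell=0$.

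Next, let $n_*$ be the dimension of the space of harmonic polynomials of degree at most $23$, and let $m_*:=2n_*+2N$. The pairs $(z_1,z_2)$ form four manifolds of dimension at most $2N$, according to whether each point is interior or not. By the first part, we can cover these manifolds by countably many compact sets $\mathcal V$, near each of which \eqref{Onto} is already onto on a finite-dimensional space $\mathcal X'\subset\mathcal X$.

Call an element of $\mathcal X^{m_*}$ good for $\mathcal V$ if \eqref{Onto} is onto on the span of its components, at every point of $\mathcal V$. This is an open condition. Among matrices with $m_*$ columns and at most $2n_*$ rows, the non-surjective ones form a finite union of manifolds of codimension greater than $2N$. Given $\mathbf g\in\mathcal X^{m_*}$, the map sending $(z_1,z_2,\mathbf g')$, with $\mathbf g'\in(\mathcal X')^{m_*}$, to the matrix of jets of $\mathbf g+\mathbf g'$ is a submersion. Counting dimensions, $\mathbf g+\mathbf g'$ is good for $\mathcal V$ for almost every $\mathbf g'$. The good elements are therefore dense. By Baire's theorem some element is good for every $\mathcal V$, and we let $F(\Oo)$ be the span of its components.
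\end{proof}

\begin{lemma}\label{Two}
Let $\mathcal C\subset\overline\Omega\setminus\overline\Oo$ be compact. For $x_1\in\mathcal C\cap\Omega$, $x_2\in\mathcal C\setminus\{x_1\}$ and $\xi\in\Sy$, there is $g\in F(\Oo)$ with
$$
\nabla^2\theta_g(x_1)=\xi,\qquad\nabla\theta_g(x_2)=0,\qquad\nabla^2\theta_g(x_2)=0,\qquad|g|\le Cd(x_1)^{-5}|x_1-x_2|^{-23}|\xi|.
$$
\end{lemma}
\begin{proof}
It suffices to show that every sequence of pairs $(x_1^n,x_2^n)$ has a subsequence along which the assertion holds with a fixed constant. We pass to subsequences freely. We extend the functions $\theta_g$, $g\in F(\Oo)$, smoothly to $\R^N$ and linearly in $g$, so that convergence on varying domains makes sense.

\textbf{Step 1: zooming.} Suppose that domains $\Omega_n$ converge smoothly to $\Omega_\infty$ near a point $z\in\overline{\Omega}_\infty$. Let $\Theta_n$ be linear maps from a fixed finite-dimensional space to potentials of $\Omega_n$ near $z$. Assume that they converge in $C^\infty$ to $\Theta_\infty$ and that $J^k_z\Theta_\infty$ is onto. Let $a_n\to z$, with $a_n\in\partial\Omega_n$ if $z\in\partial\Omega_\infty$, and let $s_n\to0^+$.

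For large $n$, the maps $J^k_{a_n}\Theta_n$ have uniformly bounded right inverses. Let $h$ be a homogeneous harmonic polynomial of degree $l\in\{1,\dots,k\}$. In the boundary case we take $h$ even and use orthonormal frames adapted to $\partial\Omega_n$ at $a_n$. We prescribe the jet of $h$ at $a_n$ and multiply by $s_n^{-l}$. By (J2) and Taylor's formula, we obtain coefficients $c_n$ with
$$
|c_n|\le Cs_n^{-k},\qquad(\Theta_nc_n)(a_n+s_n\,\cdot)\to h\ \text{ in }C^\infty_{\rm loc}\text{, modulo constants.}
$$
Letting $h$ run through a basis gives a new convergent family, in the rescaled domains. Its limit consists of all harmonic polynomials of degree at most $k$, or of all the even ones. We call this operation a zoom of order $k$ at $a_n$ with scale $s_n$.

\textbf{Step 2: separating the points.} Put $R_n:=|x_1^n-x_2^n|$ and $d_n:=\dist(x_1^n,\partial\Omega)$, and let $a_n$ be a boundary point nearest to $x_1^n$. We start from the family $g\mapsto\theta_g$. If $R_n$ stays away from zero, we keep it. If $R_n\to0$, we distinguish three cases.
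\begin{itemize}
\item If $d_n/R_n$ is bounded, we make a zoom of order $23$ at $a_n$ with scale $R_n$.
\item If $d_n$ stays away from zero, we make a zoom of order $5$ at $x_1^n$ with scale $R_n$.
\item If $d_n\to0$ and $d_n/R_n\to\infty$, we make a zoom of order $23$ at $a_n$ with scale $d_n$. Lemma \ref{Hermite} then allows a zoom of order $5$ at the image of $x_1^n$, with scale $R_n/d_n$.
\end{itemize}
In all cases we reach a convergent family $\Theta_n$ in which coefficients of norm one correspond to fields with $|g|\le CR_n^{-23}$. The rescaled points, now denoted by $x_1$ and $x_2$, converge to distinct points $z_1$ and $z_2$. Set $k_i:=2$ if $z_i$ is interior to the limit domain, and $k_i:=5$ otherwise. By Lemmas \ref{Hermite} and \ref{Runge}, $(J^{k_1}_{z_1},J^{k_2}_{z_2})\Theta_\infty$ is onto.

\textbf{Step 3: approaching the wall.} We omit the index $n$. If $z_i$ is interior, set $a_i:=x_i$ and $s_i:=1$. Otherwise, let $a_i$ be the boundary point nearest to $x_i$, and let $s_i:=|x_i-a_i|\to0$. Note that $s_1>0$. When $s_i>0$, consider the map
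$$
\Pi_ic:=\left(s_i\nabla(\Theta c)(x_i),\,s_i^2\nabla^2(\Theta c)(x_i)\right)\in\R^N\times\Sy.
$$
It has a right inverse $E_i$ with $\|E_i\|\le Cs_i^{-5}$ and $J^{k_j}_{a_j}\Theta E_i=0$ for $j\ne i$. This is clear if $z_i$ is interior. If not, we make a zoom of order $5$ at $a_i$ with scale $s_i$, prescribing at the same time the zero jet at $a_j$, and apply Lemma \ref{Hermite} to one point of the half-space with $k=2$.

If $z_2$ is interior or $s_2=0$, we set $E:=E_1$. Otherwise, (J1) gives $\|\Pi_2E_1\|\le Cs_2^6s_1^{-5}$. Likewise $\|\Pi_1E_2\|\le Cs_1^6s_2^{-5}$, this map being zero if $z_1$ is interior. Hence $\|\Pi_1E_2\Pi_2E_1\|\le Cs_1s_2\to0$, and we can set
$$
E:=(E_1-E_2\Pi_2E_1)(I-\Pi_1E_2\Pi_2E_1)^{-1}.
$$
In both cases $\Pi_1E=I$ and $\|E\|\le Cs_1^{-5}$, and the potentials in the range of $\Theta E$ have zero gradient and Hessian at $x_2$. The condition on the Hessian at $x_1^n$, in the original variables, amounts to prescribing a value of $\Pi_1$ of norm at most $C|\xi|$. Since $s_1\ge cd_n$, the resulting field satisfies $|g|\le Cd_n^{-5}R_n^{-23}|\xi|$.
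\end{proof}

\begin{proof}[Proof of Proposition \ref{Act}]
Take three balls $\Oo_i\Subset\omega$ at mutual distances greater than some $4\rho_0>0$, and let $F:=F(\Oo_1)\oplus F(\Oo_2)\oplus F(\Oo_3)$. Given $x_0$, two of the balls are at distance at least $2\rho_0$ from it. Let $F_{x_0}$ be the sum of their spaces; then (a) holds. Any $x$ is at distance at least $2\rho_0$ from one of these two balls, say $\Oo_i$. Lemma \ref{Two}, with $\mathcal C=\{x\in\overline\Omega:\dist(x,\Oo_i)\ge2\rho_0\}$, gives (b).
\end{proof}

We add a few profiles to compensate for convection. The field
$$
\mathcal Q(g):=(\nabla g-\nabla g^\intercal)W_g=(W_g\cdot\nabla)W_g-\tfrac12\nabla|W_g|^2
$$
belongs to $C_c^\infty(\omega)^N$, is quadratic in $g$, and satisfies
\begin{equation}\label{Quad}
(\mathcal Q(g),\phi)=-(W_g\otimes W_g,\nabla\phi)\qquad(\phi\in V).
\end{equation}
We define $G:=F+\operatorname{span}\mathcal Q(F)$. Its dimension is at most some $m=m(N)$, and the actuators $\psi_1,\dots,\psi_m$ are any family spanning $G$.

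\subsection{Response to an oscillating pulse}

For $W\in H\cap C^\infty(\overline\Omega)^N$ and $\operatorname{Re}\kappa>0$, let $\Psi:=W\otimes\nabla d-\nabla d\otimes W$ and
\begin{equation}\label{Corr}
W^\kappa:=W+\kappa^{-1}\nabla\cdot\big((e^{-\kappa d}-1)\Psi\big)=W-e^{-\kappa d}\,\Psi\nabla d+\kappa^{-1}(e^{-\kappa d}-1)\nabla\cdot\Psi.
\end{equation}
Since $\Psi\nabla d=W+O(d)$, this field is solenoidal and vanishes on $\partial\Omega$. It is a variant of Kato's corrector \cite{Kato}.

\begin{lemma}\label{Res}
Let $\kappa^2\in i\R$, $\operatorname{Re}\kappa>0$, $|\kappa|\ge1$, and $U_\kappa:=\nu\kappa^2(\nu\kappa^2+A)^{-1}$. For $W$ as above,
$$
\|U_\kappa W-W\|+\|\nabla U_\kappa W-\nabla W-\kappa e^{-\kappa d}\,W\otimes\nabla d\|\le C(W)|\kappa|^{-1/2}.
$$
\end{lemma}
\begin{proof}
If $(\nu\kappa^2+A)w=f$, the real and imaginary parts of the energy identity, together with Stokes regularity, give
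\begin{equation}\label{ResEst}
|\kappa|^2\|w\|+|\kappa|\|\nabla w\|+\|w\|_{H^2}\le C\|f\|.
\end{equation}
Let $b:=\nabla\cdot\Psi$. As $|\nabla d|=1$ near the wall, $(\kappa^2-\Delta)W^\kappa=\kappa^2W-\kappa b+O(1+|\kappa|e^{-c|\kappa|d})$. The last term has $L^2$ norm $O(|\kappa|^{1/2})$. By \eqref{ResEst},
$$
\|U_\kappa W-W^\kappa-\kappa^{-1}U_\kappa Pb\|_{H^1}\le C|\kappa|^{-1/2},\qquad\|U_\kappa Pb\|_{H^1}\le C|\kappa|.
$$
Thus $\|U_\kappa W\|_{H^1}\le C(W)|\kappa|^{1/2}$ for every smooth $W\in H$. Applying this to $Pb$, we get $\|U_\kappa W-W^\kappa\|_{H^1}\le C|\kappa|^{-1/2}$. Finally, \eqref{Corr} shows that the asserted estimate holds with $W^\kappa$ in place of $U_\kappa W$.
\end{proof}

We fix a real trigonometric polynomial $a(s)=\sum_{k\ne0}a_ke^{iks}$ such that
\begin{equation}\label{Wave}
\int_0^{2\pi}|a|^ra\,ds>0.
\end{equation}
For instance, we may take a long Fourier sum of the function equal to $2$ on one third of the period and to $-1$ elsewhere. We also fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and an integer $L\ge1$ to be chosen later. For small $\ep>0$, put
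$$
h:=\ep^{2/3},\qquad\chi_h(t):=\chi(t/h),\qquad a_\ep(t):=\chi_h(t)a(t/\ep),\qquad R_k:=(ik/\ep+A)^{-1}.
$$
The \emph{pulse} associated with $g\in F$ is
$$
u_g(t):=\sum_ka_ke^{ikt/\ep}\sum_{l=0}^{L-1}\chi_h^{(l)}(t)(-R_k)^l\,\frac{ik}{\ep}R_kW_g.
$$
It is real, linear in $g$, and belongs to $C_c^\infty((0,h);D(A))$.

\begin{lemma}\label{Pulse}
Uniformly in $t$, with constants depending on $L$, we have
\begin{gather}
\|\partial_tu_g+Au_g-\ep^{-1}\chi_h\,a'(t/\ep)W_g\|\le C\ep^{L/3-1}|g|,\label{P1}\\
\|u_g\|_{H^2}\le C\ep^{-1}|g|,\qquad\|\nabla u_g\|\le C\ep^{-1/4}|g|,\qquad\|u_g-a_\ep W_g\|\le C\ep^{1/4}|g|,\label{P2}\\
\|\nabla u_g-a_\ep\nabla W_g-b_\ep\,W_g\otimes\nabla d\|\le C\ep^{1/12}|g|.\label{P3}
\end{gather}
Here $b_\ep(t,x)$ is real, independent of $g$, and $|b_\ep|\le C\ep^{-1/2}e^{-cd/\sqrt\ep}$.
\end{lemma}
\begin{proof}
When we apply $\partial_t+A$, the sum over $l$ telescopes. What remains in \eqref{P1} is $\sum_ka_ke^{ikt/\ep}\chi_h^{(L)}(-R_k)^{L-1}\frac{ik}\ep R_kW_g$. The norm of $R_k$ in $H$, $V$ and $D(A)$ is at most $C\ep$, and $\ep/h=\ep^{1/3}$. This proves \eqref{P1}.

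For the terms with $l=0$, we apply Lemma \ref{Res} and \eqref{ResEst} with $\nu\kappa_k^2=ik/\ep$, and set $b_\ep:=\chi_h\sum_ka_ke^{ikt/\ep}\kappa_ke^{-\kappa_kd}$. The terms with $l\ge1$ carry an extra factor $\ep^{1/3}$. Their norms in $L^2$, $H^1$ and $H^2$ are therefore at most $C|g|$ times $\ep^{1/3}$, $\ep^{1/3-1/4}$ and $\ep^{1/3-1}$, respectively. This gives \eqref{P2} and \eqref{P3}.
\end{proof}

\section{Null controllability of the model (\ref{Model}) for small data}\label{sec3}

\subsection{Concentration of the nonlinear stress}

The next lemma is the central step of the paper.

\begin{lemma}\label{Bump}
There is $K_*>0$ with the following property. Let $\rho>0$ be small, let $x_0\in\Omega$ satisfy $\dist(x_0,\partial\Omega)\ge2\rho$, and let $\xi_0\in\Sy$ with $|\xi_0|=1$. Then there is a signed measure $\mu$ on $F$, with finite moments of all orders, such that:
\begin{itemize}
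\item[(i)] $\int(1+|g|^2)\,d|\mu|(g)\le\rho^{-K_*}$;
\item[(ii)] if $|x-x_0|\ge\rho$, then $\int f(W_g(x),\nabla W_g(x))\,l(g)\,d\mu(g)=0$ for every continuous $f$ of polynomial growth and every affine function $l$;
\item[(iii)] the field $\Xi(x):=\int S(\D W_g(x))\,d\mu(g)$ takes values in $\Sy$ and satisfies $|\Xi(x)-w(x)\xi_0|\le w(x)/4$, for some probability density $w$ supported in $B(x_0,\rho)$.
\end{itemize}
\end{lemma}
\begin{proof}
We work in the Euclidean space $F_{x_0}$. For $|x-x_0|<\rho$, define $M_x:F_{x_0}\to\Sy$ by $M_xg:=\nabla W_g(x)=\D W_g(x)$. Proposition \ref{Act}(b), with a second point far from $x_0$, gives $|M_{x_0}^*\xi|\ge c\rho^5|\xi|$. Since $M_x$ is Lipschitz continuous in $x$,
\begin{equation}\label{Inj}
|M_x^*\xi|\ge c\rho^5|\xi|\qquad(\xi\in\Sy,\ |x-x_0|<\rho^6).
\end{equation}
Fix a real even Schwartz function $\gamma$ on $F_{x_0}$ whose Fourier transform $\widehat\gamma(\zeta)=\int\gamma(g)\cos(\zeta\cdot g)\,dg$ is nonnegative, supported in the unit ball, and equal to one for $|\zeta|\le1/2$. With $\lambda:=\rho^{-144}$, set
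$$
d\mu_0(g):=-\gamma(g)\sin(\lambda\,\xi_0:M_{x_0}g)\,dg.
$$

\textbf{Far points.} Let $|x-x_0|\ge\rho^6$. Proposition \ref{Act}(b) provides $g_*\in F_{x_0}$ with $M_{x_0}g_*=\xi_0$, $W_{g_*}(x)=0$, $\nabla W_{g_*}(x)=0$, and $|g_*|\le C\rho^{-143}<\lambda$. Consider a line parallel to $g_*$, parametrized by arclength. On it, $f(W_g(x),\nabla W_g(x))$ is constant and the sine has frequency $\lambda/|g_*|>1$, whereas the spectrum of $\gamma l$ lies in $[-1,1]$. The integral over each such line vanishes. Hence $\mu_0$ satisfies (ii) for all $|x-x_0|\ge\rho^6$.

\textbf{Near points.} Let $n_0:=\dim\Sy$. There is $c_r>0$ such that
\begin{equation}\label{LK}
S(X)=c_r\int_\Sy\big(\xi:X-\sin(\xi:X)\big)\frac{\xi\,d\xi}{|\xi|^{n_0+2+r}}\qquad(X\in\Sy).
\end{equation}
Indeed, the integral converges absolutely because $0<r<2$. It commutes with the orthogonal group of $\Sy$, is homogeneous of degree $1+r$, and has positive inner product with $X\ne0$.

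Let $|x-x_0|<\rho^6$. We insert $X=M_xg$ in \eqref{LK} and integrate against $\mu_0$, using Fubini's theorem. The term linear in $g$ contributes nothing, since $\widehat\gamma$ vanishes near $\lambda M_{x_0}^*\xi_0$ by \eqref{Inj}. We write the product of sines as a difference of cosines, use the symmetry $\xi\mapsto-\xi$, and replace $\xi$ by $\lambda\xi$. The result is
\begin{equation}\label{Formula}
\int S(M_xg)\,d\mu_0(g)=\int_\Sy k(x,\xi)\,\xi\,d\xi,\qquad k(x,\xi):=c_r\lambda^{-1-r}\,\frac{\widehat\gamma\big(\lambda(M_x^*\xi-M_{x_0}^*\xi_0)\big)}{|\xi|^{n_0+2+r}}\ge0.
\end{equation}
If $k(x,\xi)\ne0$, then $|M_x^*(\xi-\xi_0)|\le\lambda^{-1}+C\rho^6$. By \eqref{Inj}, this forces $|\xi-\xi_0|\le C\rho\le1/4$.

Let $w_0(x):=\int_\Sy k(x,\xi)\,d\xi$ for $|x-x_0|<\rho^6$, and $w_0:=0$ elsewhere. The factor $\widehat\gamma$ in \eqref{Formula} equals one when $|x-x_0|+|\xi-\xi_0|\le c/\lambda$. Therefore $\int w_0\ge c\lambda^{-1-r-N-n_0}$. Dividing $\mu_0$ and $w_0$ by $\int w_0$, we obtain $\mu$ and $w$ satisfying (i)--(iii).
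\end{proof}

\subsection{Generation of the low modes}

We set $K_0:=3K_*+3$. In the rest of this section, $\Lambda$ is large and
$$
\ep:=\Lambda^{-24K_0}.
$$
The mean action of a pulse on the low modes is the element $\Phi(g)\in H_\Lambda$ defined by
$$
(\Phi(g),\phi):=\frac1h\int_0^h(S(\D u_g),\D\phi)\,dt\qquad(\phi\in H_\Lambda).
$$
The map $\Phi$ is continuous, odd, and positively homogeneous of degree $1+r$.

\begin{lemma}\label{Hull}
Let $L$ be fixed. For large $\Lambda$, every $f\in H_\Lambda$ can be written as
$$
f=\frac1{n_\Lambda}\sum_{j=1}^{n_\Lambda}\Phi(g_j),\qquad g_j\in F,\qquad|g_j|^{1+r}\le\Lambda^{K_0}\|f\|.
$$
\end{lemma}
\begin{proof}
Let $\phi\in H_\Lambda$ with $\|\phi\|=1$, and let $\rho:=\Lambda^{-3}$. By the Korn and Poincar\'e inequalities, $\max|D\phi|\ge2c_0$ for a fixed $c_0>0$. By \eqref{Spec}, $D\phi$ varies by $O(1/\Lambda)$ over distances $O(\rho)$. Hence there is $x_0$ with $\dist(x_0,\partial\Omega)\ge2\rho$ and $|D\phi(x_0)|\ge c_0$. We apply Lemma \ref{Bump} with $\xi_0:=D\phi(x_0)/|D\phi(x_0)|$. By (iii),
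\begin{equation}\label{Pos}
(\Xi,\D\phi)=(\Xi,D\phi)\ge\tfrac34c_0-C/\Lambda\ge c_0/2.
\end{equation}

By \eqref{P3}, we can write $\D u_g=X_g+E_g$. Here $X_g(t,x)$ is a linear function of $(W_g(x),\nabla W_g(x))$, while $E_g(t,x)$ is linear in $g$ and $\|E_g(t)\|\le C\ep^{1/12}|g|$.

Outside $B(x_0,\rho)$, and in particular in the boundary layer, we use \eqref{Taylor}:
$$
S(\D u_g)=S(X_g)+S'(X_g)E_g+O(|E_g|^{1+r}).
$$
By (ii), the first two terms have zero integral against $\mu$, for each $(t,x)$. Inside $B(x_0,\rho)$ we have $|b_\ep|\le C\ep$. Thus, in the $L^1$ norm on this ball, $S(\D u_g)$ differs from $|a_\ep|^ra_\ep S(\D W_g)$ by at most $C\ep^{1/12}|g|^{1+r}$. Using (i) and \eqref{Spec}, we arrive at
$$
\int(\Phi(g),\phi)\,d\mu(g)=(\Xi,\D\phi)\,\frac1h\int_0^h|a_\ep|^ra_\ep\,dt+O\big(\Lambda^{3K_*+2}\ep^{1/12}\big).
$$
The error tends to zero. Since $h/\ep\to\infty$, the time average has a positive limit, by \eqref{Wave}. In view of \eqref{Pos}, the left-hand side is at least some $c>0$. By (i), oddness and homogeneity,
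$$
\max_{|g|\le1}\,(\Phi(g),\phi)\ge c\Lambda^{-3K_*}.
$$
This holds for every unit $\phi\in H_\Lambda$. Hence the convex hull of the compact set $\{\Phi(g):|g|\le1\}$ contains the ball of $H_\Lambda$ of radius $c\Lambda^{-3K_*}$. Carath\'eodory's theorem and homogeneity give the representation, with $|g_j|^{1+r}\le Cn_\Lambda\Lambda^{3K_*}\|f\|\le\Lambda^{K_0}\|f\|$.
\end{proof}

\subsection{A contraction step}

\begin{lemma}\label{Half}
There are $\sigma,\delta_0\in(0,1)$ such that, if $\|y_0\|\le\delta\le\delta_0$, then some $v\in C_c^\infty((0,\delta^\sigma);G)$ with $|v|\le\delta^{1/4}$ yields $\|y(\delta^\sigma)\|\le\delta/2$.
\end{lemma}
\begin{proof}
Set $M:=24/r$ and fix an integer $L\ge6M+3$. We determine $\ep$, and hence $\Lambda$, by $\delta=\ep^M$. We put $\delta_1:=\ep^{-3}\delta$. All terms denoted by $o(\delta)$ are uniform in $y_0$ as $\delta\to0$.

\textbf{Step 1: the control.} Let $\tau\in[1/(2\Lambda),1/\Lambda]$ be a multiple of $n_\Lambda h$. Define $f\in H_\Lambda$ by
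\begin{equation}\label{Deff}
\nu_1\int_0^\tau e^{-(\tau-t)A}f\,dt=e^{-\tau A}P_\Lambda y_0.
\end{equation}
Computing mode by mode, we find $\|f\|\le\delta/(\nu_1\tau)$. The fields $g_j$ given by Lemma \ref{Hull} thus satisfy $|g_j|\le\eta$, where
$$
\eta^{1+r}:=\Lambda^{K_0+2}\delta.
$$
Since $r\le1$, we have $(\eta/\ep)^{1+r}\le\delta_1$ and $\eta/\ep\le\delta_1^{1/2}$.

On consecutive intervals of length $h$ we place the pulses $u_{g_1},\dots,u_{g_{n_\Lambda}}$, and we repeat this pattern periodically up to time $\tau$. Call the resulting field $u$. During the pulse $u_{g_j}$, with time counted from its beginning, we apply the control
$$
v:=\ep^{-1}\chi_h\,a'(t/\ep)\,g_j+\widetilde v,\qquad\widetilde v:=a_\ep^2\,\mathcal Q(g_j).
$$
We set $v:=0$ after time $\tau$. Then $|v|\le C\eta/\ep\le\delta^{1/4}$.

\textbf{Step 2: a rough estimate.} The difference $z:=y-u$ satisfies $z(0)=y_0$, $z(\tau)=y(\tau)$, and
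\begin{equation}\label{Eqz}
\langle z_t,\phi\rangle+\nu_0(\D z,\D\phi)=-\nu_1(S(\D y),\D\phi)+(y\otimes y,\nabla\phi)+(\widetilde v-\varrho,\phi),
\end{equation}
where $\|\varrho\|\le C\delta^2$ by \eqref{P1}. We take $\phi=z$. By \eqref{Mono}, $(S(\D y),\D z)\ge(S(\D u),\D z)$. Moreover, $(y\otimes y,\nabla z)=(u\otimes u+u\otimes z,\nabla z)$. By \eqref{P2} and the embedding $H^2\subset W^{1,4}\cap L^\infty$,
$$
\|S(\D u)\|+\|u\otimes u\|+\|\widetilde v\|\le C\delta_1,\qquad\|u\|_\infty+\|\nabla u\|\le C\delta_1^{1/2}.
$$
The term containing $u\otimes z$ is absorbed by the dissipation, and we obtain
\begin{equation}\label{Rough}
\sup_{[0,\tau]}\|z\|^2+\int_0^\tau\|\nabla z\|^2dt\le C\delta_1^2.
\end{equation}
With \eqref{Taylor}, it follows that
\begin{equation}\label{Rem}
\Lambda^2\int_0^\tau\big(\|S(\D y)-S(\D u)\|_1+\|y\otimes y-u\otimes u\|_1\big)dt\le C\Lambda^2\delta_1^{1+r/2}\le C\ep^6\delta.
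\end{equation}

\textbf{Step 3: the low modes.} Let $\phi\in H_\Lambda$ with $\|\phi\|=1$. By \eqref{Quad}, \eqref{P2} and $\eta^2\le\eta^{1+r}$,
$$
|(u\otimes u,\nabla\phi)+(\widetilde v,\phi)|\le C\Lambda^2\ep^{1/4}\eta^2=o(\delta).
$$
Define $\mathcal N(t)\in H_\Lambda$ by $(\mathcal N(t),\phi)=(S(\D u(t)),\D\phi)$. From \eqref{Deff}, \eqref{Eqz}, \eqref{Rem} and Duhamel's formula,
$$
P_\Lambda y(\tau)=\nu_1\int_0^\tau e^{-(\tau-t)A}(f-\mathcal N(t))\,dt+o(\delta).
$$
The function $\mathcal N$ has period $n_\Lambda h$ and mean $f$. By \eqref{Spec} and \eqref{P2}, $\|\mathcal N(t)\|\le C\Lambda^2\ep^{-1/2}\eta^{1+r}$. Over one period, the semigroup on $H_\Lambda$ varies by at most $\Lambda n_\Lambda h$. As $\tau\Lambda\le1$, the integral is bounded by
$$
Cn_\Lambda h\,\Lambda^2\ep^{-1/2}\eta^{1+r}\le C\Lambda^{K_0+6}\ep^{1/6}\delta=o(\delta).
$$
We have proved that $\|P_\Lambda y(\tau)\|=o(\delta)$, while $\|y(\tau)\|\le C\delta_1$ by \eqref{Rough}.

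\textbf{Step 4: the high modes.} After time $\tau$ the energy is nonincreasing and $\int_\tau^\infty\|\nabla y\|^2dt\le C\delta_1^2$. Choose $s\in[\Lambda^{-1/2},2\Lambda^{-1/2}]$ such that $\|\nabla y(\tau+s)\|\le C\Lambda^{1/4}\delta_1$. With $\Lambda':=\ep^{-8}$, we get
$$
\|(I-P_{\Lambda'})y(\tau+s)\|\le C\ep^4\Lambda^{1/4}\delta_1=o(\delta).
$$
In $H_{\Lambda'}$, Duhamel's formula and \eqref{Spec} give
\begin{align*}
\|P_{\Lambda'}y(\tau+s)\|&\le\|P_\Lambda y(\tau)\|+e^{-\Lambda s}\|y(\tau)\|+C(\Lambda')^2\int_\tau^{\tau+s}\big(\|\nabla y\|^{1+r}+\|y\|^2\big)dt\\
&\le o(\delta)+Ce^{-\sqrt\Lambda}\ep^{-3}\delta+C\ep^{-22}\delta^{1+r}.
\end{align*}
This is $o(\delta)$, because $\ep$ is a fixed power of $\Lambda$ and $\delta^r=\ep^{24}$. Hence, for small $\delta$, we have $\|y(t)\|\le\delta/2$ for all $t\ge3\Lambda^{-1/2}$. We take $\sigma:=1/(72K_0M)$, so that $\delta^\sigma=\Lambda^{-1/3}$.
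\end{proof}

\subsection{Proof of Theorem \ref{Local}}

We apply Lemma \ref{Half} successively with $2^{-j}\delta$ in place of $\delta$, for $j=0,1,\dots$ The durations add up to $T_*:=C_0\delta^\sigma$, where $C_0:=(1-2^{-\sigma})^{-1}$. On the $j$-th interval, $|v|\le(2^{-j}\delta)^{1/4}$. Thus $v$ extends continuously by zero at $T_*$. By Theorem \ref{WP}, the solution belongs to $C([0,T_*];H)$. Its norm tends to zero along the endpoints of the intervals, so $y(T_*)=0$. \qed

\section{Null controllability of the model (\ref{Model}) for large data}\label{sec4}

\subsection{The setup}

The parameters of this section are unrelated to those of Section \ref{sec3}. We use a large amplitude $\Gamma$ and a small length $\ell$, and we put $\ep:=\ell^q$. Given a basis $(f_j)$ of $F$, we define
\begin{equation}\label{Vib}
g(t):=\Gamma\sum_{j=1}^{\dim F}\sin^{2j+1}(t/\ep)\,f_j,\qquad Z(t):=W_{g(t)},\qquad v:=g'+\mathcal Q(g).
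\end{equation}
Then $Z(t+\pi\ep)=-Z(t)$, and both $Z$ and $v$ vanish at the multiples of $\pi\ep$.

We denote by $\avg{\cdot}$ the mean over a period $2\pi\ep$. We write $a\lesssim b$ if $a\le C\Gamma^Kb$ for some fixed $C$ and $K$. A quantity is \emph{negligible} if it is $\lesssim\ell^\beta$ for some fixed $\beta>0$. At the end, $\ell$ will be a large negative power of $\Gamma$.

We shall compare $y$ with a solution of the system without convection,
\begin{equation}\label{EqU}
\langle U_t,\phi\rangle+(\T(\D U),\D\phi)=(Z_t,\phi)\qquad(\phi\in V_q).
\end{equation}
This monotone problem is well posed in $H$ \cite[Chapitre 2, Section 1]{Lions}, and the distance between two solutions decays at least like $e^{-\lambda_1t}$. The map $U(0)\mapsto-U(\pi\ep)$ is therefore a strict contraction. Since $\T$ is odd, its fixed point gives a solution with
$$
U(t+\pi\ep)=-U(t).
$$
Antiperiodic solutions of monotone equations are a classical subject, see \cite{Haraux}. We fix this $U$ and set $B:=U-Z$.

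\subsection{Two lemmas on the oscillating flow}

\begin{lemma}\label{Layer}
We have $\sup_t\|B\|^2\lesssim\ell$ and $\avg{\|\nabla U\|_q^q}\lesssim\ell^{1-q}$. Moreover, $\avg{\|B\|_{2q'}^{2q'}}$ is negligible.
\end{lemma}
\begin{proof}
Let $\widetilde Z$ be the field \eqref{Corr} with $W=Z(t)$ and $\kappa=1/\ell$. Then
$$
|Z-\widetilde Z|+\ep|(Z-\widetilde Z)_t|\lesssim e^{-d/\ell}+\ell,\qquad\|\nabla\widetilde Z\|_q^q\lesssim\ell^{1-q}=\ell/\ep.
$$
The field $Y:=U-\widetilde Z$ is antiperiodic, takes values in $V_q$, and satisfies $\langle Y_t,\phi\rangle+(\T(\D U),\D\phi)=((Z-\widetilde Z)_t,\phi)$. Taking $\phi=Y$, and using \eqref{Mono} and Young's inequality, we get
\begin{equation}\label{EnY}
\frac d{dt}\|Y\|^2+c\|\nabla Y\|_q^q\lesssim\ep^{-1}\big(\ell+\ell^{1/2}\|Y\|\big).
\end{equation}
Let $\mathcal E:=\ep\avg{\|\nabla Y\|_q^q}$ and $\mathcal M:=\avg{\|Y\|^2}$. Averaging \eqref{EnY} gives $\mathcal E\lesssim\ell+(\ell\mathcal M)^{1/2}$. On the other hand, antiperiodicity gives
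$$
2\|Y(t)\|^2=\int_{t-\pi\ep}^t\langle Y_t(t'),Y(t)\rangle\,dt'.
$$
We insert the equation, apply Young's inequality to the viscous term, and average in $t$. This yields $\mathcal M\lesssim\mathcal E+\ell+(\ell\mathcal M)^{1/2}$. Combining the two inequalities, $\mathcal M+\mathcal E\lesssim\ell$. Integrating \eqref{EnY} from a time at which $\|Y\|^2\le\mathcal M$, we also find $\sup_t\|Y\|^2\lesssim\ell$. The first two assertions follow.

For the last one, let $s:=q(N+2)/N$. We use the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|\phi\|_s^s\le C\|\phi\|^{2q/N}\|\nabla\phi\|_q^q\qquad(\phi\in V_q).
\end{equation}
It gives $\avg{\|Y\|_s^s}\lesssim\ell^{1-q(N-1)/N}$. Under \eqref{Range} we have $2<2q'<s$. Interpolating with $\mathcal M\lesssim\ell$, we obtain
\begin{equation}\label{Beta}
\avg{\|Y\|_{2q'}^{2q'}}\lesssim\ell^{\beta_0},\qquad\beta_0:=1-\frac{2q(N-1)}{(q-1)(q(N+2)-2N)}.
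\end{equation}
For $N=2$, the inequality $\beta_0>0$ means $(2q-1)(q-2)>0$. For $N=3$ it means $5q^2-15q+6>0$, which holds for $q\ge13/5$. Since $B=Y-(Z-\widetilde Z)$, the proof is complete.
\end{proof}

To see that the viscosity is large, we need $\D U$ to be close to $\D Z$ away from the wall. Let $\Omega_*:=\{d>1/\Gamma\}$.

\begin{lemma}\label{Inner}
The quantity $\avg{\int_{\Omega_*}|\D B|^q\,dx}$ is negligible.
\end{lemma}
\begin{proof}
We localize the energy with a solenoidal test function, so as to avoid the pressure. Write $\rot w:=\nabla w-\nabla w^\intercal$, and let $\mathcal G:=(I-\Delta)^{-1}$ on $\R^N$. For $\zeta\in C_c^\infty(\Omega)$ and $w\in H$, set
$$
\mathcal Kw:=-\nabla\cdot\big(\zeta\,\mathcal G(\zeta\rot w)\big).
$$
This field is solenoidal and supported in the support of $\zeta$. The operator $\mathcal K$ is bounded and symmetric on $H$, as $(\mathcal Kw,w')=\frac12\langle\mathcal G(\zeta\rot w),\zeta\rot w'\rangle$. We have $\nabla\cdot\rot(\zeta w)=\Delta(\zeta w)-\nabla(w\cdot\nabla\zeta)$ and $-\Delta\mathcal G=I-\mathcal G$. Hence each component of $\mathcal Kw-\zeta^2w$ is a linear combination of terms $(\partial^{\alpha_1}\zeta)\,\partial^{\alpha_2}\mathcal G(w_i\,\partial^{\alpha_3}\zeta)$, with all $|\alpha_j|\le1$. Since $\mathcal G$ maps $L^q$ to $W^{2,q}$,
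$$
\D\mathcal KB=\zeta^2\D B+\mathcal R,\qquad\|\mathcal R\|_q\le C\|\zeta\|_{C^2}^2\|B\|_q,
$$
and $\mathcal R$ is supported in the support of $\zeta$.

We take $\phi=\mathcal KB$ in \eqref{EqU}. By symmetry and periodicity, $\langle B_t,\mathcal KB\rangle$ has mean zero, as one checks by mollifying in time. Therefore
\begin{equation}\label{Cacc}
\avg{\big(\T(\D U)-\T(\D Z),\zeta^2\D B\big)}=-\avg{(\T(\D U),\mathcal R)}+\avg{\big(\nabla\cdot(\zeta^2\T(\D Z)),B\big)}.
\end{equation}
As $q\le3$, we have $q\le2q'$. Lemma \ref{Layer} thus gives $\avg{\|B\|_q^q}^{1/q}\lesssim\ell^\beta$ for some $\beta>0$. Fix an integer $n$ with $n\beta\ge q$. For $0\le j\le n$, let $\Omega_j:=\{d>j/(n\Gamma)\}$ and $I_j:=\avg{\int_{\Omega_j}|\D B|^q\,dx}$. For $j<n$, choose $\zeta\in C_c^\infty(\Omega_j)$, equal to one on $\Omega_{j+1}$, with $\|\zeta\|_{C^2}\lesssim1$. From \eqref{Cacc} and \eqref{Mono},
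$$
I_{j+1}\lesssim\ell^\beta(1+I_j)^{1/q'}\le\ell^\beta(1+I_j).
$$
Since $I_0\lesssim\ell^{1-q}$, we conclude that $I_n\lesssim\ell^\beta+\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{Shake}}

We first apply no control during a time $\delta$. The energy identity gives $\frac d{dt}\|y\|^2\le-c\|y\|^{2+r}$, so that $\|y(\delta)\|\le R:=C\delta^{-1/r}$ for every $y_0$. We reset the clock and apply the control \eqref{Vib} on $[0,\tau]$, where $\tau\in[\delta/2,\delta]$ is a multiple of $2\pi\ep$. We assume $\Gamma\ge R\ge1$ and $4\pi\ep\le\delta$; our final choices will satisfy these conditions.

\textbf{Step 1: relative energy.} Let $z:=y-U$. By \eqref{Quad} and \eqref{EqU},
\begin{equation}\label{Diff}
\langle z_t,\phi\rangle+(\T(\D y)-\T(\D U),\D\phi)=(y\otimes y-Z\otimes Z,\nabla\phi).
\end{equation}
For $\phi=z$, the right-hand side equals
$$
(U\otimes U-Z\otimes Z,\nabla z)+(B\otimes z,\nabla z)-(\nabla Z,z\otimes z).
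$$
The first term is at most $C(\Gamma\|B\|+\|B\|_{2q'}^2)\|\nabla z\|_q$. The second is at most $C\|B\|\|\nabla z\|_q^2$, because $W^{1,q}\subset L^{2q/r}$; for $N=3$, this embedding requires only $q\ge12/5$. On the left-hand side we use \eqref{Mono}, together with
$$
|\D Z|^r|\D z|^2\le|\D U|^r|\D z|^2+|\D z|^q+|\D B|^q.
$$
Young's inequality and Lemmas \ref{Layer} and \ref{Inner} then give
\begin{equation}\label{Rel}
\frac d{dt}\|z\|^2+c\,\mathcal I(t)+c\|\nabla z\|_q^q\le-2(\nabla Z,z\otimes z)+e(t),\qquad\mathcal I(t):=\int_\Omega\big(1+\mathbf 1_{\Omega_*}|\D Z|^r\big)|\D z|^2dx,
\end{equation}
where $e\ge0$ is periodic, independent of $y_0$, and has negligible mean.

\textbf{Step 2: averaging the stretching term.} Since $q>2$, the bound $|(\nabla Z,z\otimes z)|\le C\Gamma\|z\|^2$ allows us to absorb this term in \eqref{Rel}, up to $C\Gamma^{q/r}$. Hence
$$
\sup_{[0,\tau]}\|z\|^2+\int_0^\tau\|\nabla z\|_q^q\,dt\lesssim1.
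$$
By \eqref{GN} and Lemma \ref{Layer}, the norm of $y=Z+B+z$ in $L^{2q'}((0,\tau)\times\Omega)$ is $\lesssim1$. Equation \eqref{Diff} and Lemma \ref{Layer} now give $\|z_t\|_{L^{q'}(0,\tau;V_q')}\lesssim\ell^{1-q}$.

Divide $[0,\tau]$ into periods $I$, and let $\overline z$ be the step function equal on each $I$ to the mean of $z$ over $I$. Using $\|w\|^2\le\|w\|_{V_q'}\|w\|_{V_q}$, we obtain
$$
\int_I\|z-\overline z\|^2dt\le2\int_I\|z_t\|_{V_q'}dt\int_I\|z\|_{V_q}dt\le4\pi\ep\,\|z_t\|_{L^{q'}(I;V_q')}\|z\|_{L^q(I;V_q)}.
$$
Summing with H\"older's inequality, $\int_0^\tau\|z-\overline z\|^2dt\lesssim\ep\ell^{1-q}=\ell$. Now $\nabla Z$ has mean zero on each $I$, and an incomplete period contributes $\lesssim\ep$. Thus $|\int_t^\tau(\nabla Z,z\otimes z)\,dt'|\lesssim\ell^{1/2}$ for every $t\in[0,\tau]$. Integrating \eqref{Rel}, we find
\begin{equation}\label{Almost}
\|z(\tau)\|^2+c\int_t^\tau\mathcal I\,dt'\le\|z(t)\|^2+e_*\qquad(0\le t\le\tau),
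\end{equation}
with $e_*$ negligible. We now choose $\ell:=\Gamma^{-K_1}$, with $K_1\ge1$ so large that $e_*+\sup_t\|B\|^2\le1/\Gamma$ for large $\Gamma$. Taking $t=0$ in \eqref{Almost} gives
\begin{equation}\label{Diss}
\int_0^\tau\mathcal I\,dt\le CR^2,
\end{equation}
where $C$ does not depend on $\Gamma$.

\textbf{Step 3: the viscosity is large on most of the cylinder.} Let $\vartheta>0$ be small and $d(x)\ge\vartheta$. By Proposition \ref{Act}(b), $\max_j|\D W_{f_j}(x)|\ge c\vartheta^5$. The powers of the sine in \eqref{Vib} are linearly independent. Hence some entry of $\D Z(t,x)$ is a trigonometric polynomial in $t/\ep$, of degree at most $n:=2\dim F+1$, whose maximum modulus is at least $c\Gamma\vartheta^5$.

The modulus of this polynomial is a constant times a product of at most $2n$ factors $|e^{it/\ep}-z_j|$. Each factor is at least $c\vartheta$ times its own maximum, except for a proportion $C\vartheta$ of the times. Let $k:=2n+5$ and $\vartheta:=\Gamma^{-1/(2k)}$. We conclude that, outside a subset of $(0,\tau)\times\Omega$ of measure at most $C\vartheta$,
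$$
x\in\Omega_*\qquad\text{and}\qquad|\D Z(t,x)|\ge c\Gamma\vartheta^k=c\Gamma^{1/2}.
$$
We apply H\"older's inequality and \eqref{Diss} on the exceptional set and on its complement:
$$
\|\D z\|_{L^{3/2}((0,\tau)\times\Omega)}\le CR\big(\vartheta^{1/6}+\Gamma^{-r/4}\big).
$$
Since $W^{1,3/2}_0\subset L^2$, there is $t\in[0,\tau]$ for which $\|z(t)\|\le C\delta^{-2/3}R(\vartheta^{1/6}+\Gamma^{-r/4})$.

\textbf{Step 4: conclusion.} As $Z(\tau)=0$, we have $y(\tau)=z(\tau)+B(\tau)$. By \eqref{Almost},
$$
\|y(\tau)\|\le C\delta^{-2/3-1/r}\big(\Gamma^{-1/(12k)}+\Gamma^{-r/4}\big)+2\Gamma^{-1/2}.
$$
We take $\Gamma:=\delta^{-K_2}$, with $K_2$ fixed and large. Then $\|y(\tau)\|\le\delta$ for small $\delta$. We switch the control off afterwards, and the energy does not increase. The control is continuous, does not depend on $y_0$, and satisfies $|v|\le C(\Gamma/\ep+\Gamma^2)\le\delta^{-K}$. \qed

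\subsection{Proof of Theorem \ref{Main}}

Let $\delta:=c\min\{1,T\}^{1/\sigma}$, where $c$ is so small that Theorems \ref{Local} and \ref{Shake} apply and $2\delta+C_0\delta^\sigma\le T$. We use the control of Theorem \ref{Shake}, then that of Theorem \ref{Local}, and finally the zero control. The concatenation is continuous, takes values in $G$, and yields $y(T)=0$. It is bounded by $\delta^{-K}\le C(1+T^{-K/\sigma})$. This is \eqref{Cost}, after renaming the exponent. \qed

\section{Comments and perspectives}\label{sec5}

\subsection{On the restrictions on the exponent}

The lower bound $r\ge3/5$ in dimension three is dictated by \eqref{Beta}. The proof of Theorem \ref{Local} uses it only through Theorem \ref{WP}, and so remains valid for $1/2<r\le1$.

The main role of the upper bound $r\le1$ is to ensure that, for small velocities, convection does not dominate the nonlinear stress. Sharper boundary layer estimates might extend the results to some $r\in(1,2)$; we have not proved this. For $r=2$ a different idea is needed. The map $S$ is then a polynomial, and the fields $S(\D W_g)$, $g\in F$, span a finite-dimensional space.

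\subsection{On some related open questions}

\textbf{Number of actuators and cost.} We do not know the least admissible $m$ in Theorem \ref{Main}, nor the best exponent in \eqref{Cost}. In particular, it would be interesting to decide whether one smooth actuator suffices for the Smagorinsky model.

\textbf{Controllability to trajectories.} Lemma \ref{Bump} relies on the singularity of $S$ at zero. Where a target trajectory has nonzero shear, small perturbations of it do not reach this singularity. Our method therefore does not answer the question on trajectories raised in \cite{CLMT}.

\textbf{The Newtonian limit.} The actuators do not depend on $\nu_1$, but our estimates are not uniform as $\nu_1\to0$. We make no claim about the Navier--Stokes equations.

\end{document}
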